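# The Exact Dimension Cost of Generalized Smoothness in Non-Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-convex optimization, replacing global smoothness by the condition $\|\nabla^2V\|\le L_0+L_1\|\nabla V\|^\gamma$ keeps the oracle complexity dimension-free. Known sampling guarantees under this condition carry extra powers of the dimension $d$, and it has been unclear whether any of them is necessary. We determine the cost for every $0<\gamma<2$. From initial KL divergence $K_0\le d$, the number of gradient queries needed to reach Fisher information (FI) $\varepsilon$ is
$$\frac{K_0}{\varepsilon}\Bigl(L_0+L_1^{2/(2-\gamma)}d^{\gamma/(2-\gamma)}\Bigr)$$
up to subpolynomial factors, provided $\varepsilon\lesssim dL_0$ and $K_0$ is at least logarithmic. At $\gamma=2$, no polynomial bound exists. The same exponent governs sampling in total variation under a Poincaré inequality when $\gamma\le1$. Even strongly log-concave targets with constant parameters require $d^{1/2-o(1)}$ queries at $\gamma=1$, whereas their globally smooth counterparts require only $d^{o(1)}$.

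## 1 Introduction

We study how many queries to a potential $V:\mathbb R^d\to\mathbb R$ are needed to sample from $\pi\propto e^{-V}$. Without log-concavity, global mixing can take exponential time. Balasubramanian et al. (2022) therefore measure progress by relative Fisher information, the sampling counterpart of the squared gradient norm. For globally smooth potentials, Chewi and Wibisono (2026) reduced this task to well-conditioned log-concave sampling. The latter is now known to require only $d^{o(1)}$ queries in total variation (OpenAI, 2026; Guo et al., 2026).

Global smoothness excludes every superquadratic potential. Optimization handles such objectives through generalized smoothness, which lets curvature grow with the gradient (Zhang et al., 2020). A central conclusion of that theory is that the relaxation is essentially free: adaptive gradient methods retain dimension-free rates (Chen et al., 2023; Li et al., 2023).

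Sahin et al. (2026) brought this condition to non-log-concave sampling. For $0<\gamma\le1$, constant $L_0,L_1$, and $K_0=O(d)$, their adaptive Langevin algorithm reaches FI at most $\varepsilon$ with
$$O\bigl(d^{4/(2-\gamma)}/\varepsilon^2\bigr)\tag{1}$$
expected gradient queries. The dimension exponent now increases with $\gamma$. Is this a feature of one algorithm, or is generalized-smooth sampling intrinsically harder than smooth sampling? If it is harder, by how much?

The two tasks differ in where they operate. An optimizer moves toward small gradients, where generalized smoothness becomes ordinary smoothness. Entropy keeps a sampler at large gradients. To turn this observation into a lower bound, one must force *every* approximately stationary law into a region of high curvature, while keeping curvature small near every critical point. A matching algorithm faces a different obstacle. Gradients can become arbitrarily large along its trajectory, and even a rare failure can make the FI of its output infinite.

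### 1.1 Contributions

We show that the complexity is governed by the effective smoothness
$$L_\star:=\max\bigl\{L_0,\;L_1^{2/(2-\gamma)}d^{\gamma/(2-\gamma)}\bigr\}.\tag{2}$$

- **A nearly optimal sampler.** Localized proximal steps, interleaved with randomized descent, reduce the problem to $\widetilde O(1+L_\star K_0/\varepsilon)$ well-conditioned log-concave samples. No moment, dissipativity, or functional-inequality assumption is used.
- **A matching lower bound.** Every randomized algorithm needs $L_\star K_0/\varepsilon$ queries, up to subpolynomial factors. In the setting of (1), the optimal complexity is thus the square root of (1). At $\gamma=2$ it is superpolynomial in $d$.
- **Separations in total variation.** Under a Poincaré inequality and a warm start, the dimension exponent is exactly $\gamma/(2-\gamma)$ for $\gamma\le1$. Under strong log-concavity it is at least half of this value.

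## 2 Preliminaries

**Notation:** We use $\|\cdot\|$ for Euclidean and operator norms and identify measures with their densities. For $\mu=f\pi$,
$$\mathrm{KL}(\mu\|\pi):=\int f\log f\,d\pi,\qquad \mathrm{FI}(\mu\|\pi):=4\int\|\nabla\sqrt f\|^2d\pi .$$
FI is convex in $\mu$. If $\pi$ has Poincaré constant $C_P$, then
$$\mathrm{TV}(\mu,\pi)^2\le\mathrm{Var}_\pi\sqrt f\le \tfrac14C_P\,\mathrm{FI}(\mu\|\pi).\tag{3}$$

**Generalized Smoothness:** We work under the following condition.

**Assumption 2.1.** $V\in C^2(\mathbb R^d)$, $\int e^{-V}<\infty$, and $\|\nabla^2V\|\le\ell(\|\nabla V\|)$, where $\ell(s):=L_0+L_1s^\gamma$, $L_0>0$, and $L_1\ge0$.

For $C^2$ potentials, integration along segments shows that this is equivalent to the symmetric condition of Chen et al. (2023) and Sahin et al. (2026). We also allow $\gamma>1$, as Li et al. (2023) do.

**Oracle Model:** A query at $x$ returns $V(x)$ and $\nabla V(x)$. Algorithms know the parameters of the class, may be randomized, and may draw freely from an initial law $\mu_0$ with $\mathrm{KL}(\mu_0\|\pi)\le K_0$. Throughout, $K_0\ge1$.

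**Definition 2.2.** $\mathcal Q=\mathcal Q(d,L_0,L_1,\gamma,K_0,\varepsilon)$ is the least worst-case expected number of queries with which an algorithm outputs a point whose law $\mu$ satisfies $\mathrm{FI}(\mu\|\pi)\le\varepsilon$, for all admissible $V$ and $\mu_0$.

Lower-order factors are measured by
$$\Xi:=d+K_0+L_\star/L_0+L_\star/\varepsilon .$$

**Well-Conditioned Sampling:** Let $S(d,\delta)\ge1$ be a number of expected queries sufficient to sample within TV distance $\delta$ from any density $\propto e^{-H}$ with $H\in C^2$, $I\preceq\nabla^2H\preceq2I$, and $\nabla H(0)=0$. We use the following special case of the log-Sobolev sampling theorem of Guo et al. (2026, Theorem 3). The case $\delta=1/10$ is due to OpenAI (2026).

**Theorem 2.3 (Guo et al.).** *For every $\nu>0$ there is $C_\nu$ such that $S(d,\delta)\le C_\nu(d/\delta)^\nu$ for all $d\ge1$ and $0<\delta\le1/2$.*

This is the only non-classical result that we use without proof. It enters only the upper bounds.

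## 3 Methods

We proceed in three stages. We first give the sampler, then show that its query count is nearly optimal, and finally turn to total variation.

### 3.1 Proximal Sampling with Descent

Put $r(g):=g/\ell(2g)$. If the gradient norm at a point is at most $g$, then $V$ is $\ell(2g)$-smooth within distance $r(g)$ of that point (Lemma A.1). For $\gamma<2$, the function $g\,r(g)$ increases from $0$ to $\infty$. With a large constant $C_0=C_0(\gamma)$ and a small universal constant $c_0$, define
$$m:=C_0(d+\log\Xi),\qquad G\,r(G)=m,\qquad L:=\ell(2G),\qquad \eta:=\frac{c_0}{L},\qquad\rho:=\frac{r(G)}8 .$$
We use the truncated Gaussian density
$$\phi(w)\propto e^{-\|w\|^2/(2\eta)}\zeta(w),\qquad\zeta(w):=\min\{1,(2-\|w\|/\rho)_+\}^2 .$$
Starting from $X\sim\mu_0$, each round has two phases.

1. **Descent.** While $g:=\|\nabla V(X)\|>G$, replace $X$ by a uniform point in the ball with center $X-\frac38r(g)\nabla V(X)/g$ and radius $r(g)/8$.
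2. **Proximal step.** Set $Y=X+W$ with $W\sim\phi$. Draw the next state from the density $\propto\pi(x)\phi(x-Y)$.

Descent does not preserve $\pi$. However, each move lowers $V$ by at least $m/8$ and compresses volume by at most $16^d$, so KL divergence pays for it. The truncation prevents distant deep wells from dominating the proximal step, which then becomes a well-conditioned problem. We stop after a uniformly random number of rounds and add a small bounded perturbation.

**Theorem 3.1.** *Let $0<\gamma<2$ and $0<\varepsilon\le dL_\star$. There is $C=C(\gamma)$ such that*
$$\mathcal Q\le C(\log\Xi)^C\Bigl(1+\frac{L_\star K_0}{\varepsilon}\Bigr)S(d,\Xi^{-C}).$$
*Consequently, $\mathcal Q\le C_{\gamma,\nu}\,\Xi^\nu(1+L_\star K_0/\varepsilon)$ for every $\nu>0$.*

The implementation and proof are in Appendix A.2.

### 3.2 A Matching Lower Bound

Consider a ripple of curvature $\Lambda$ and constant amplitude in each of $\Theta(d)$ coordinates. Its gradient typically has norm of order $\sqrt{d\Lambda}$. Wherever this holds, Assumption 2.1 permits a second ripple, in new coordinates, with curvature of order $L_1(d\Lambda)^{\gamma/2}$. The second ripple permits a third, and so on. Starting from $L_0$, the iteration
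$$\Lambda\longmapsto L_0+L_1(d\Lambda)^{\gamma/2}$$
approaches a fixed point of order $L_\star$.

We switch each ripple off near the critical points of its predecessors and show that small FI forces all the switches on. The last stage contains a chain of search problems that must be solved in order.

**Theorem 3.2.** *For $0<\gamma<2$ and $\nu>0$, there are $c,C>0$, depending only on $\gamma$ and $\nu$, with the following property. If $\varepsilon\le c\,dL_0$ and $C\log\Xi\le K_0\le d$, then*
$$1+\mathcal Q\ge c\,\Xi^{-\nu}\,\frac{L_\star K_0}{\varepsilon}.$$
*The bound holds even if each query returns all derivatives of $V$.*

**Corollary 3.3.** *Let $L_0=L_1=1$, $K_0=d$, and $d^{-O(1)}\le\varepsilon\le1$. For each $0<\gamma<2$,*
$$\mathcal Q=d^{\,2/(2-\gamma)+o(1)}/\varepsilon\qquad(d\to\infty).$$
*For $\gamma=2$, $\mathcal Q$ grows faster than every power of $d$.*

The proofs are in Appendices A.3 and A.4.

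**Remark 1.** Optimization remains dimension-free throughout $0<\gamma\le2$. By Lemma A.1, a gradient step of length $r(g)$ lowers $V$ by at least $g^2/(2\ell(2g))$, which is nondecreasing in $g$.

**Remark 2.** The exact gradient is a valid BG-$p$ oracle in the sense of Sahin et al. (2026), so Theorem 3.2 also applies to their stochastic setting. For $L_1=0$, our proof gives $1+\mathcal Q\gtrsim L_0K_0/(\varepsilon\log^4\Xi)$. In the stated range, this supplies the dependence on $K_0$ left open by Chewi et al. (2023).

### 3.3 Sampling in Total Variation

The polynomial cost persists for targets on which the Langevin diffusion mixes rapidly.

**Theorem 3.4.** *Let $0<\gamma\le1$, $L_0=2$, and $L_1=1$. Consider the worst-case expected number of queries needed to sample within TV distance $1/10$, as $d\to\infty$.*

1. *For targets with $C_P\le\log^2d$ and $K_0=\log^2d$, it equals $d^{\gamma/(2-\gamma)+o(1)}$.*
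2. *For targets with $\nabla^2V\succeq I$ and $\nabla V(0)=0$, with no initial law supplied, it lies between $d^{\gamma/(4-2\gamma)-o(1)}$ and $d^{\gamma/(2-\gamma)+o(1)}$.*

The proof is in Appendix A.5.

**Remark 3.** With $L_1=0$, both complexities are $d^{o(1)}$, by Theorem 3.1 with (3) and by Theorem 2.3. Thus, relaxing $I\preceq\nabla^2V\preceq2I$ to $I\preceq\nabla^2V\preceq(2+\|\nabla V\|)I$ raises the complexity from $d^{o(1)}$ to at least $d^{1/2-o(1)}$.

## 4 Conclusion

For sampling, generalized smoothness acts like global smoothness with the dimension-dependent constant $L_\star$. We determined the resulting exponent in FI for all $\gamma<2$, and in total variation under a Poincaré inequality for $\gamma\le1$. Our results count queries rather than arithmetic operations. They locate the strongly log-concave exponent only within a factor of two, and they do not determine the dependence on $K_0$ when $K_0\gg d$.

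## A Proofs

### A.1 Conventions and local smoothness

The constants $c,C$ may change between occurrences. They depend only on $\gamma$ and, in Appendix A.3, on $\nu$. Auxiliary symbols are local to each subsection. We omit $\pi$ from KL and FI when the target is clear.

The following localization is standard (see Li et al., 2023).

**Lemma A.1.** *If $g>0$ and $\|\nabla V(x)\|\le g$, then $\|\nabla V\|\le2g$ and $\|\nabla^2V\|\le\ell(2g)$ on the closed ball $B(x,r(g))$.*

*Proof.* Suppose that, along a ray from $x$, the gradient norm first reaches $2g$ at distance $s$. Until then the Hessian norm is at most $\ell(2g)$. Hence $g\le s\,\ell(2g)$, so $s\ge r(g)$. ∎

### A.2 Proof of Theorem 3.1

We first bound the change in KL divergence during each phase, assuming exact proximal draws. We then show that a final perturbation makes FI stable under TV errors, and count queries.

Let $\Omega:=\{\|\nabla V\|\le G\}$ and $\Omega^+:=\Omega+B(0,4\rho)$. Every round ends in $\Omega^+$. Within distance $8\rho$ of $\Omega$, Lemma A.1 gives $\|\nabla V\|\le2G$ and $\|\nabla^2V\|\le L$. The parameters satisfy
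$$G^2=mL,\qquad\rho^2/\eta=m/(64c_0),\qquad L=L_0+L_1(4mL)^{\gamma/2}.$$
The last identity implies
$$L\le CL_\star(m/d)^{\gamma/(2-\gamma)}.\tag{4}$$
We take $C_0\ge120$ and put $\tau:=e^{-m/20}$.

#### A.2.1 The descent phase

**Lemma A.2.** *Start descent from a law $\mu$ with finite KL divergence. It stops almost surely. Its number of moves $n$ and its terminal law $\mu'$ satisfy*
$$\mathrm{KL}(\mu')+\tfrac m{20}\,\mathbb En\le\mathrm{KL}(\mu)+2\tau .$$

*Proof.* Consider a move from $x$ to $x'$, with gradient norms $g>G$ and $g'$. It satisfies $\|x'-x\|\le r(g)/2$ and $\langle\nabla V(x),x'-x\rangle\le-g\,r(g)/4$. Lemma A.1 gives
$$V(x')\le V(x)-g\,r(g)/8\le V(x)-m/8,\qquad g/2\le g'\le3g/2 .$$
Since $|d\log r/d\log g|\le1$, we have $r(g')/2\le r(g)\le2r(g')$.

Let $R(x,x')$ be the transition density of one move, set to zero for $x\in\Omega$. For fixed $x'$, it vanishes unless $x\in B(x',r(g'))$. It is also at most the reciprocal volume of a ball of radius $r(g')/16$. Thus $\int R(x,x')\,dx\le16^d$, and
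$$\pi R\le16^de^{-m/8}\pi\le\tau^2\pi .$$
Iterating gives $\pi R^k\le\tau^{2k}\pi$. Hence descent stops almost surely from $\pi$, and therefore also from $\mu\ll\pi$.

Write $\mu=f\pi$ and $\mu'=f'\pi$, and let $X,X'$ be the initial and terminal states. Then
$$\mathbb E\,\frac{\tau^{-n}f'(X')}{f(X)}\le\sum_{k\ge0}\tau^{-k}\int f'\,d(\pi R^k)\le\frac1{1-\tau}.$$
Taking logarithms and applying Jensen's inequality proves the claim. ∎

#### A.2.2 The proximal step

Fix $y$ within distance $2\rho$ of $\Omega$. The displacement from $y$ to the next state has density $q_y(w)\propto e^{-V(y+w)}\phi(w)$. We compare it with a well-conditioned law.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals one on $[0,2]$ and zero on $[3,\infty)$. Define
$$p(w):=\psi(\|w\|/\rho)\,w,\qquad F(w):=V(y+w)-\langle\nabla V(y),w\rangle,$$
$$H_y(w):=\frac{\|w\|^2}{2\eta}+\langle\nabla V(y),w\rangle+F(p(w)).$$
Then $q_y\propto e^{-H_y}\zeta$. Once $\nabla V(y)$ is known, each query to $H_y$ costs one query to $V$.

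On $B(0,3\rho)$ we have $\|\nabla^2F\|\le L$ and $\|\nabla F\|\le3L\rho$. The quantities $\|Dp\|$ and $\rho\|D^2p\|$ are bounded by universal constants. For small $c_0$, it follows that
$$\frac2{3\eta}I\preceq\nabla^2H_y\preceq\frac4{3\eta}I.\tag{5}$$

Let $\tilde q_y\propto e^{-H_y}$. Its mode has norm at most $3\eta G\le\rho/4$. The mean distance from the mode is at most $\sqrt{3\eta d/2}\le\rho/4$. Concentration for strongly log-concave measures therefore gives
$$\tilde q_y(\|w\|>\rho)\le e^{-\rho^2/(12\eta)}\le e^{-m}.$$
Since $\zeta=1$ on $B(0,\rho)$ and $\zeta\|\nabla\log\zeta\|^2\le4/\rho^2$, we obtain
$$\mathrm{TV}(q_y,\tilde q_y)\le e^{-m},\qquad\mathbb E_{q_y}\|\nabla\log\zeta\|^2\le8e^{-m}/\rho^2.\tag{6}$$

**Lemma A.3.** *If $\mu$ is supported on $\Omega$ and $\mu'$ is the law after one exact proximal step, then*
$$\mathrm{KL}(\mu')+\tfrac\eta4\mathrm{FI}(\mu')\le\mathrm{KL}(\mu)+\tau .$$

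*Proof.* Put $u:=(\mu*\phi)/(\pi*\phi)$. The new state $X'$ and the auxiliary point $Y$ have joint density $\pi(x)\phi(x-y)u(y)$. Thus $\mu'/\pi=\phi*u$. With $W':=X'-Y$, differentiation gives
$$\nabla\log\frac{\mu'}\pi(X')=\mathbb E\bigl[-W'/\eta+\nabla\log\zeta(W')\,\big|\,X'\bigr].\tag{7}$$

Let $k(x)$ be the KL divergence of $\mathrm{Law}(W'\mid X'=x)$ from $\phi$. By the chain rule and data processing,
$$\mathrm{KL}(\mu')+\mathbb Ek(X')=\mathrm{KL}(\mu*\phi\,\|\,\pi*\phi)\le\mathrm{KL}(\mu).$$
The density $\phi$ is even and $\eta^{-1}$-strongly log-concave, so $\int e^{\langle v,w\rangle}\phi(w)\,dw\le e^{\eta\|v\|^2/2}$. The Donsker–Varadhan inequality then gives $\|\mathbb E[W'\mid X']\|^2\le2\eta\,k(X')$. By (6) and (7),
$$\mathrm{FI}(\mu')\le\frac4\eta\,\mathbb Ek(X')+\frac{16e^{-m}}{\rho^2}.$$
Multiplying by $\eta/4$ and using $4\eta\le\rho^2$ completes the proof. ∎

Let $\mu_k$ be the law after $k$ exact rounds, and let $n_k$ count the descent moves in round $k$. The two lemmas give
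$$\mathrm{KL}(\mu_k)+\tfrac\eta4\mathrm{FI}(\mu_k)+\tfrac m{20}\mathbb En_k\le\mathrm{KL}(\mu_{k-1})+3\tau.\tag{8}$$

#### A.2.3 From total variation to Fisher information

For $0<t\le\rho$, let $\varphi$ be the product density proportional to $\prod_{i=1}^d(1-dw_i^2/t^2)_+^4$. It is supported in $B(0,t)$. Its score has $L^4(\varphi)$ norm at most $C_1d/t$, for a universal constant $C_1$. Put $B:=C_1d/t+2G$.

**Lemma A.4.** *If $\mu,\hat\mu$ are supported on $\Omega^+$ and $\mathrm{TV}(\mu,\hat\mu)\le\delta\le1$, then*
$$\mathrm{FI}(\hat\mu*\varphi)\le\bigl(\sqrt{\mathrm{FI}(\mu)}+Lt\bigr)^2+7B^2\sqrt\delta .$$

*Proof.* Let $Z=X+W$, where $W\sim\varphi$ is independent of $X$. If $X\sim\mu$, the score of $Z$ is $\mathbb E[\nabla\log\mu(X)\mid Z]$. Since $\|\nabla V(Z)-\nabla V(X)\|\le Lt$,
$$\sqrt{\mathrm{FI}(\mu*\varphi)}\le\sqrt{\mathrm{FI}(\mu)}+Lt.\tag{9}$$

Under either law of $X$, the score of $Z$ relative to $\pi$ also equals $\mathbb E[\xi\mid Z]$, where $\xi:=\nabla\log\varphi(W)+\nabla V(Z)$. Conditionally on any $X\in\Omega^+$, the $L^4$ norm of $\xi$ is at most $B$.

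Let $\hat u$ be this relative score under $\hat\mu$. Set $A:=B\delta^{-1/4}$ and $u:=\hat u\,\mathbf 1\{\|\hat u\|\le A\}$, and define
$$\Psi(x):=\mathbb E\bigl[2\langle u(Z),\xi\rangle-\|u(Z)\|^2\,\big|\,X=x\bigr].$$
Then $|\Psi|\le3A^2$ on $\Omega^+$. Conditioning on $Z$ shows that
$$\mathrm{FI}(\hat\mu*\varphi)\le\int\Psi\,d\hat\mu+\frac{B^4}{A^2},\qquad\int\Psi\,d\mu\le\mathrm{FI}(\mu*\varphi).$$
The two integrals differ by at most $6A^2\delta$. Combining these bounds with (9) proves the claim. ∎

#### A.2.4 Accuracy schedule and oracle complexity

Choose
$$N:=\Bigl\lceil\frac{64K_0}{\eta\varepsilon}\Bigr\rceil,\qquad t:=\min\Bigl\{\rho,\frac{\sqrt{\varepsilon/8}}L\Bigr\},\qquad\delta:=\min\Bigl\{\frac12,\Bigl(\frac{\varepsilon}{14B^2}\Bigr)^2\Bigr\}.$$
By (4), $N/\delta\le C(m\Xi)^C$ with $C$ independent of $C_0$. We can therefore fix $C_0$ so large that $\tau\le\delta/(4N)$.

Let $\bar\mu:=N^{-1}\sum_{k=1}^N\mu_k$. Summing (8) and using convexity gives
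$$\mathrm{FI}(\bar\mu)\le\varepsilon/8,\qquad\sum_{k=1}^N\mathbb En_k\le\bar n:=40K_0/m .$$

**Approximate proximal draws.** By (5), $O(\log(mN/\delta))$ gradient steps from zero find $\hat w$ with $\sqrt\eta\,\|\nabla H_y(\hat w)\|\le\delta/(8N)$. Subtracting $\langle\nabla H_y(\hat w),w\rangle$ from $H_y$ makes $\hat w$ the exact minimizer. By the log-Sobolev and Pinsker inequalities, this changes $\tilde q_y$ by at most $\delta/(8N)$ in TV.

After translating and rescaling, we call the well-conditioned sampler with accuracy $\delta/(8N)$. We replace its output by zero if it lies outside $B(0,2\rho)$. By (6), the resulting law is within $\delta/(2N)$ of $q_y$.

**The implemented algorithm.** Run a uniformly random number of rounds in $\{1,\dots,N\}$. The first descent phase is unrestricted. If the later phases together call for more than $2\bar n/\delta$ moves, stop and retain the endpoint of the last completed round. The retained point has a law $\hat\mu$ supported on $\Omega^+$. Output this point plus an independent draw from $\varphi$.

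Couple this run with the exact one. Some proximal draw differs with probability at most $\delta/2$. The exact run exceeds the cap with probability at most $\delta/2$. Thus $\mathrm{TV}(\hat\mu,\bar\mu)\le\delta$, and Lemma A.4 gives $\mathrm{FI}(\hat\mu*\varphi)\le\varepsilon$.

The same coupling bounds the expected number of descent moves by
$$\bar n+\frac\delta2\cdot\frac{2\bar n}{\delta}=2\bar n\le\frac{K_0}d\le\frac{L_\star K_0}\varepsilon .$$
Each round uses at most $S(d,\Xi^{-C})+C\log\Xi$ further queries in expectation. Finally, (4) gives $N\le C(\log\Xi)^C(1+L_\star K_0/\varepsilon)$. This proves the first bound of Theorem 3.1, and Theorem 2.3 gives the second. ∎

### A.3 Proof of Theorem 3.2

We first construct a cascade that accommodates any bounded function $U$ whose curvature is nearly $L_\star$. We then choose $U$ to encode sequential searches. Finally, we show that small FI requires solving them, and that doing so takes many queries.

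Fix $J\ge1$ with $(\gamma/2)^J\le\nu/2$. The hypotheses let us assume that $d$ is large in terms of $J$. Put $D:=\lfloor d/(2J)\rfloor$ and write $z=(y_1,\dots,y_J,x)$, where each $y_j\in\mathbb R^D$ and $x$ has dimension at least $d/2$.

#### A.3.1 The curvature cascade

For a small constant $c_1\le1/2$, define
$$\Lambda_0:=0,\qquad\Lambda_{j+1}:=c_1\bigl(L_0+L_1(d\Lambda_j)^{\gamma/2}\bigr).$$
By induction, this sequence is nondecreasing and bounded by $L_\star$. If $L_\star>L_0$, then $L_1(dL_\star)^{\gamma/2}=L_\star$, so $\Lambda_{j+1}/L_\star\ge c_1(\Lambda_j/L_\star)^{\gamma/2}$. If $L_\star=L_0$, then $\Lambda_{J+1}\ge c_1L_\star$. In both cases,
$$\Lambda_{J+1}\ge cL_\star(L_0/L_\star)^{(\gamma/2)^J}\ge cL_\star\Xi^{-\nu/2}.\tag{10}$$

Set $a_j:=(320J)^{-j}$ and $\omega_j^2:=\Lambda_j/a_j$. For $j\le J$, define the ripple and its switching statistic by
$$E_j:=a_j\sum_{i=1}^D\cos(\omega_jy_{j,i}),\qquad\sigma_j:=\frac1D\sum_{i=1}^D\sin^2(\omega_jy_{j,i}).$$
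Let $E_{J+1}:=U(x)$, where $U$ is any smooth function with
$$|U|\le a_{J+1}D,\qquad\|\nabla^2U\|\le\Lambda_{J+1}.\tag{11}$$

Put $s_k:=(1+k/J)/8$. Choose smooth functions $\chi_k$ with values in $[0,1]$ that equal zero on $(-\infty,s_{k-1}]$ and one on $[s_k,\infty)$, with $|\chi_k'|\le16J$. Define
$$\Theta_0:=1,\qquad\Theta_k:=\prod_{i\le k}\chi_k(\sigma_i),\qquad V_0:=\sum_{k=0}^J\Theta_kE_{k+1},$$
$$V:=V_0+\epsilon_0\sqrt{1+\|z\|^2}.$$
The last term makes $e^{-V}$ integrable. Its gradient and Hessian have norm at most $\epsilon_0$.

Write $\nabla_j$ for the gradient in $y_j$. Direct calculation gives
$$\|\nabla E_j\|=a_j\omega_j\sqrt{D\sigma_j},\qquad\|\nabla\sigma_j\|\le\omega_j/\sqrt D,\qquad\|\nabla^2\sigma_j\|\le2\omega_j^2/D.\tag{12}$$
Since $|E_k|\le a_kD$, the later stages contribute little to this gradient:
$$\|\nabla_jV_0-\Theta_{j-1}\nabla E_j\|\le16J\omega_j\sqrt D\sum_{k>j}a_k\le\tfrac1{10}a_j\omega_j\sqrt D.\tag{13}$$

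**Lemma A.5.** *If $c_1$ is small in terms of $J$, and $\epsilon_0$ is then sufficiently small, $V$ satisfies Assumption 2.1 for every $U$ obeying (11).*

*Proof.* At a given point, let $j\le J$ be the largest index with $\min_{i\le j}\sigma_i>s_{j-1}$. Set $j=0$ if there is none. For $k>j$, the function $\Theta_k$ and all its derivatives vanish at the point. For $k<j$, it is locally equal to one. Hence $V_0$ has the same derivatives there as
$$E_1+\dots+E_j+\Theta_jE_{j+1}.$$

For $i\le j$ we have $\omega_i^2\le C\Lambda_{j+1}$. By (12), both $\|\nabla\Theta_j\|^2$ and $\|\nabla^2\Theta_j\|$ are at most $C\Lambda_{j+1}/D$. The descent inequality for smooth functions gives
$$\|\nabla E_{j+1}\|^2\le2\Lambda_{j+1}(E_{j+1}-\inf E_{j+1})\le4\Lambda_{j+1}D.$$
The product rule now yields $\|\nabla^2V_0\|\le C\Lambda_{j+1}$.

If $j\ge1$, then $\Theta_{j-1}=1$ and $\sigma_j>1/8$. Equations (12) and (13) give
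$$\|\nabla V_0\|\ge\tfrac14a_j\omega_j\sqrt D\ge c\sqrt{d\Lambda_j}.$$
The bound $\|\nabla V_0\|\ge c\sqrt{d\Lambda_j}$ is trivial for $j=0$. For small $\epsilon_0$, both estimates hold for $V$ up to a factor of two. Their constants do not depend on $c_1$. Therefore $\|\nabla^2V\|\le Cc_1(L_0+L_1\|\nabla V\|^\gamma)$, and it suffices to take $c_1\le1/C$. ∎

We also require $\epsilon_0\le\sqrt\varepsilon$. Then $\mathrm{FI}(\mu\|\pi)\le\varepsilon$ implies
$$\mathcal I(\mu):=\mathbb E_\mu\|\nabla\log\mu+\nabla V_0\|^2\le4\varepsilon.\tag{14}$$
Let $\mathcal A:=\{\sigma_j\ge1/4\text{ for all }j\}$. On $\mathcal A$, every switch $\Theta_k$ equals one.

**Lemma A.6.** *If $d\ge C$ and $\varepsilon\le c\,dL_0$, then (14) implies $\mu(\mathcal A)\ge7/8$.*

*Proof.* Choose a smooth $\psi$ with values in $[0,1]$ that equals one below $1/4$ and zero above $3/8$, with $|\psi'|\le10$. Consider the bounded vector field in block $j$
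$$Z:=\psi(\sigma_j)\,\omega_j^{-1}\bigl(\sin(2\omega_jy_{j,i})\bigr)_{i\le D}.$$
It satisfies $\|Z\|\le\psi(\sigma_j)\sqrt D/\omega_j$ and
$$\operatorname{div}Z\ge2D(1-2\sigma_j)\psi(\sigma_j)-10\ge\tfrac D2\psi(\sigma_j)-10 .$$
By (12) and (13), $\|\nabla_jV_0\|\le\omega_j\sqrt D/4$ everywhere. Integration by parts gives
$$\tfrac D4\,\mathbb E_\mu\psi(\sigma_j)-10\le\mathbb E_\mu\bigl[\operatorname{div}Z-\langle\nabla V_0,Z\rangle\bigr]\le\sqrt{\mathcal I(\mu)D}\,/\omega_j .$$
Since $\omega_j^2\ge c_1L_0$, it follows that
$$\mu(\sigma_j<1/4)\le\frac{40}D+8\sqrt{\frac{\varepsilon}{c_1DL_0}}.$$
Summing over $j$ proves the claim. ∎

#### A.3.2 Chains of hidden wells

Let $P,T,h\ge1$ and $n\ge2$ be integers, put $M:=n^3$, and let $\omega>0$. These parameters are fixed in Appendix A.3.4. Select disjoint coordinate blocks $x_{p,i}\in\mathbb R^3$ for $p\le P$ and $i\le T$. Given hidden labels $\vartheta_{p,i}\in\{0,\dots,n-1\}^3$, set
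$$\varrho_{p,i}:=\operatorname{dist}(\omega x_{p,i},\ \vartheta_{p,i}+n\mathbb Z^3).$$

Fix smooth nonincreasing functions $\alpha,\beta$. The well profile $\beta$ equals one on $[0,1/8]$ and zero on $[1/4,\infty)$. The gate $\alpha$ equals one on $[0,1/4]$ and zero on $[1/3,\infty)$. Define
$$U(x):=-h\sum_{p=1}^P\sum_{i=1}^T\beta(\varrho_{p,i})\prod_{\max(1,i-h)\le k<i}\alpha(\varrho_{p,k}).$$
Each summand involves a window of at most $h+1$ blocks, so its Hessian norm is at most $Ch\omega^2$. Each block occurs in at most $h+1$ windows. Consequently,
$$-hPT\le U\le0,\qquad\|\nabla^2U\|\le C_2h^3\omega^2.\tag{15}$$

Call chain $p$ *solved* at $x$ if $\varrho_{p,i}\le1/4$ for every $i$.

**Lemma A.7.** *Every law $\mu$ satisfies*
$$\frac1P\sum_{p=1}^P\mu(\mathcal A,\ \text{chain }p\text{ unsolved})\le\frac{CM}{P\omega^2}\,\mathcal I(\mu)+CTMe^{-h}.$$

*Proof.* We first work on the cube $K=[-n/2,n/2]^3$. For $h'\ge0$, consider the radial weight $w(s):=e^{h\beta(s)+h'\alpha(s)}$. On a ray from the origin, let $s\in[1/16,1/8]$ and $t>1/4$. Since $\int_s^\infty v^{-2}dv\le16$, a smooth function $g$ satisfies
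$$g(t)^2\le2g(s)^2+32\int_s^t\|\nabla g(v)\|^2v^2\,dv .$$
Moreover, $w(t)\le e^{-h}w(s)$, and $w(t)\le w(v)$ for $v\le t$. Multiply the inequality by $w(t)t^2$ and integrate in $t$ up to the boundary of $K$, where $t\le n$. Averaging over $s$ and integrating over directions gives
$$\int_{K\setminus B(0,1/4)}g^2w\le CM\int_K\|\nabla g\|^2w+CMe^{-h}\int_Kg^2w.\tag{16}$$
This extends to Sobolev functions by density.

Now write $\mu=g^2e^{-V_0}$, so that $\mathcal I(\mu)=4\int\|\nabla g\|^2e^{-V_0}$. Fix all coordinates outside block $(p,i)$, and suppose that $\mathcal A$ holds and $\varrho_{p,k}\le1/4$ for every $k<i$. As a function of $x_{p,i}$, the weight $e^{-V_0}$ is proportional to $w(\varrho_{p,i})$ for some $h'\ge0$.

Apply (16) in the variable $\omega x_{p,i}$ on each period cube centered at a well, and integrate over the fixed coordinates. The probability that $\mathcal A$ holds and $i$ is the first index with $\varrho_{p,i}>1/4$ is then at most
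$$CM\omega^{-2}\int\|\nabla_{x_{p,i}}g\|^2e^{-V_0}+CMe^{-h}.$$
Summing over $i$ and $p$ proves the claim. ∎

#### A.3.3 The cost of solving a chain

**Lemma A.8.** *Let the labels be independent and uniform, and suppose $T\ge8$ and $h\ge\log T$. An algorithm that starts without information about the labels and makes at most $TM/640$ expected queries solves any given chain at its output with probability less than $1/2$.*

*Proof.* Reveal the labels of all other chains. By Markov's inequality, stopping after $TM/64$ queries loses probability at most $1/10$. Counting the output as one more query leaves at most $TM/32$ queries.

A query defines a guess for each label: round $\omega x_{p,i}$ to a nearest integer point and reduce modulo $n$. A wrong guess implies $\varrho_{p,i}\ge1/2$. Thus a summand of $U$ vanishes near the query unless every guess in its window is correct.

We simulate the oracle while maintaining a known prefix of the labels. On each query, compare guesses with labels in order, starting just after the prefix and stopping at the first failure. Extend the prefix by the successful comparisons. Evaluate the summands whose windows lie in the new prefix, and replace all other summands of this chain by zero.

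The simulation can err only if a window lying entirely after the failed index is guessed correctly. Such a window contains $h+1$ labels that the simulation has never inspected. A union bound shows that the probability of any error is at most
$$\frac{TM}{32}\,T\,M^{-h-1}\le\frac1{32},$$
where we used $M\ge8$ and $h\ge\log T$.

Put $k:=\lfloor M/4\rfloor\ge M/8$. In the simulation, each label is found after fewer than $k$ failed comparisons with probability at most $1/4$. Each query causes at most one failure. Solving the chain within $TM/32\le Tk/4$ queries therefore requires at least $3T/4$ labels to be found this quickly. By Markov's inequality, this has probability at most $1/3$. Finally, $1/10+1/32+1/3<1/2$. ∎

#### A.3.4 Parameter choices

Set $h:=\lceil C_3\log\Xi\rceil$, $\omega^2:=\Lambda_{J+1}/(C_2h^3)$, and $\kappa:=c_2\omega^2/\varepsilon$, where $C_3$ is large and $c_2$ is small. If $\kappa\ge8$, take $P=1$ and $n=\lfloor\kappa^{1/3}\rfloor$. Otherwise, take $n=2$ and $P=\lceil8/\kappa\rceil$. In both cases,
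$$\kappa/8\le M/P\le\kappa .$$
Let $T:=\lfloor c_3K_0/(hP)\rfloor$. For small $c_3$, the assumption $K_0\le d$ and (15) ensure that the blocks fit, that (11) holds, and that $hPT\le K_0$.

Let $\mu_0$ be the Gibbs law obtained by setting $U=0$. It does not depend on the labels, and $\mathrm{KL}(\mu_0\|\pi)\le hPT\le K_0$.

Suppose first that $T\ge8$. Since $TM\le C\Xi^2$, our choices make the right side of Lemma A.7 at most $1/8$ under (14). Together with Lemma A.6, this shows that an output with FI at most $\varepsilon$ solves a uniformly chosen chain with probability at least $3/4$. Lemma A.8 now gives
$$\mathcal Q\ge\frac{TM}{640}\ge\frac{cK_0\kappa}{h}\ge\frac{cK_0\Lambda_{J+1}}{\varepsilon\log^4\Xi}.$$

If $T<8$, the assumption $K_0\ge C\log\Xi$ forces $P>1$. Then $M=8$ and $K_0\kappa/h\le C$, so the last expression is at most a constant multiple of $1+\mathcal Q$. In both cases, (10) completes the proof. ∎

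### A.4 Proof of Corollary 3.3

For $\gamma<2$, we have $L_\star K_0=d^{2/(2-\gamma)}$ and $\Xi=d^{O(1)}$. Theorems 3.1 and 3.2 apply with every fixed $\nu>0$ once $d$ is large.

For every $\gamma'<2$, we have $\frac12+\frac12s^{\gamma'}\le1+s^2$. The class with $\gamma=2$ therefore contains the class with parameters $(L_0,L_1,\gamma)=(\frac12,\frac12,\gamma')$. Theorem 3.2 gives $\mathcal Q\ge d^{2/(2-\gamma')-o(1)}$, and this exponent is unbounded as $\gamma'\uparrow2$. ∎

### A.5 Proof of Theorem 3.4

#### A.5.1 Upper bounds

For part 1, apply Theorem 3.1 with $\varepsilon=1/(25\log^2d)$ and use (3).

For part 2, let $\mu_0$ be uniform on $B(0,r(1))$. Lemma A.1 and strong convexity give $\mathrm{KL}(\mu_0)=O(d\log d)$. Run the rounds of Section 3.1 with $m=C_0d$. The log-Sobolev inequality $\mathrm{FI}\ge2\,\mathrm{KL}$ turns (8) into
$$(1+\eta/2)\,\mathrm{KL}(\mu_k)\le\mathrm{KL}(\mu_{k-1})+3\tau .$$
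For large $d$, this gives $\mathrm{TV}(\mu_N,\pi)\le1/20$ after $N=O(L_\star\log d)$ rounds. Implement all $N$ rounds as in Appendix A.2.4, with $\delta=1/20$ and no final perturbation. The expected cost is $L_\star d^{o(1)}$.

#### A.5.2 A common smoothness criterion

For the lower bounds, fix $\gamma<1$ and let $d$ be large. Put
$$q:=\frac{2-\gamma}{1-\gamma}>2,\qquad\kappa:=d^{1-2/q}=d^{\gamma/(2-\gamma)}.$$
Fix $\lambda>0$ so small that $2\lambda q^2\le(\lambda q/2)^\gamma$. Suppose that at every point there is $t\ge0$ with
$$\|\nabla^2V\|\le1+2\lambda q^2t^{q-2},\qquad\|\nabla V\|\ge\tfrac12\lambda q\,t^{q-1}.\tag{17}$$
Since $(q-1)\gamma=q-2$, it follows that
$$\|\nabla^2V\|\le1+\|\nabla V\|^\gamma\le2+\|\nabla V\|.$$
Such a potential is admissible both for $\gamma$ and for exponent one. The lower bounds at exponent one thus follow by letting $\gamma\uparrow1$.

#### A.5.3 Lower bound under a Poincaré inequality

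Let $x\in\mathbb R^2$, $y\in\mathbb R^{d-2}$, and $\|\vartheta\|\le1$. Keep the well profile $\beta$ from Appendix A.3.2. Let $\chi$ increase smoothly from zero on $[0,1/2]$ to one on $[1,\infty)$. Define
$$V(x,y):=\frac{\|x\|^2+\|y\|^2}2+\lambda\|y\|^q-h\,\chi(\|y\|/R)\,\beta(\omega\|x-\vartheta\|),$$
where $R:=c_4d^{1/q}$, $h:=2\log d$, and $\omega^2:=c_5\kappa/h$.

Write $\pi_0(y)\propto e^{-\|y\|^2/2-\lambda\|y\|^q}$. Comparing balls of radii $R$ and $2R$ shows that, for small $c_4$,
$$\pi_0(\|y\|<R)\le2^{2-d}e^{2R^2+\lambda(2R)^q}\le1/4.\tag{18}$$

**Smoothness.** The last term of $V$ vanishes for $\|y\|\le R/2$. Its $y$-gradient has norm at most $Ch/R$, and its Hessian has norm at most $Ch(\omega^2+R^{-2})$. For small $c_5$, on $\{\|y\|\ge R/2\}$ these are at most $\frac12\lambda q\|y\|^{q-1}$ and $\lambda q\|y\|^{q-2}$, respectively. Thus (17) holds with $t=\|y\|$. The same bounds show that the law of $y$ given $x$ is 1-strongly log-concave, so its Poincaré constant is at most one.

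**The law of $x$ given $y$.** Its density is proportional to $p(x)\,w(\|x-\vartheta\|)$. Here $p(x)=e^{-\|x\|^2/2}$, and $w$ is nonincreasing and constant on $[0,s]$, where $s:=1/(8\omega)$. On a ray from $\vartheta$, for $u\in[s/2,s]$ and $t\ge s$, the Cauchy–Schwarz inequality gives
$$g(t)^2\le2g(u)^2+Ce^t\log(1/s)\int_u^t\|\nabla g(v)\|^2e^{-v}v\,dv .$$
Since $\|\vartheta\|\le1$, the Gaussian factor satisfies $\int_v^\infty e^tp(t)\,t\,dt\le Ce^vp(v)$ on every such ray. Multiply by $p(t)w(t)t$, integrate over $t$ and the directions, and average over $u$. This yields
$$\int g^2pw\le C\log(1/s)\int\|\nabla g\|^2pw+Cs^{-2}w(0)\int_{B(\vartheta,s)}g^2 .$$
Subtract from $g$ its Lebesgue mean on $B(\vartheta,s)$ and apply the Poincaré inequality on this disc, where $p\ge c$. The conditional Poincaré constant is therefore at most $C\log d$.

**The joint law.** By (18), every conditional law of $y$ dominates the measure $\pi_0\mathbf 1\{\|y\|\ge R\}$, whose mass is at least $3/4$. The reversible Gibbs chain $x\to y\to x'$ thus satisfies a Doeblin condition with constant $3/4$. Its norm on centered $L^2$ functions is at most $1/4$.

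The projections $\Pi_x=\mathbb E[\cdot\mid x]$ and $\Pi_y=\mathbb E[\cdot\mid y]$ consequently satisfy $\|\Pi_x\Pi_y\|\le1/2$ on centered functions. Hence $\|\Pi_x+\Pi_y\|\le3/2$ there, which is equivalent to
$$\mathrm{Var}f\le2\,\mathbb E\,\mathrm{Var}(f\mid x)+2\,\mathbb E\,\mathrm{Var}(f\mid y).$$
It follows that $C_P\le C\log d\le\log^2d$.

**Hardness.** Let $\mu_0$ be the Gibbs law with the well removed. It does not depend on $\vartheta$, and $\mathrm{KL}(\mu_0\|\pi)\le h\le\log^2d$. The odds under $\pi$ that $x\in B(\vartheta,1/(4\omega))$ are at least $ce^h\omega^{-2}\to\infty$. A correct sampler must therefore land in this disc with probability at least $4/5$.

Choose $\vartheta$ uniformly among $M\ge c\omega^2$ centers with disjoint discs. Until a query hits the chosen disc, the answers do not depend on $\vartheta$. An algorithm with $Q$ expected queries thus succeeds with probability at most $1/10+(10Q+1)/M$. This gives $Q\ge c\kappa/\log d$ and proves part 1.

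#### A.5.4 Lower bound under strong log-concavity

Let $k:=\lfloor c_6\sqrt\kappa\rfloor$, $x\in\mathbb R^k$, and $y\in\mathbb R^D$ with $D:=d-k$. For a matrix $0\preceq A\preceq I$, define
$$V_A(x,y):=\frac{\|x\|^2+\|y\|^2}2+\lambda\bigl(x^\top Ax+\|y\|^2\bigr)^{q/2}+\lambda\|x\|^q .$$
This potential is $C^2$, 1-strongly convex, and minimized at zero. A query to it can be answered with one product $Ax$.

Put $z=(x,y)$ and $t^2:=\max\{x^\top Ax+\|y\|^2,\|x\|^2\}$. Then $\|z\|\le\sqrt2\,t$ and $\langle\nabla V_A,z\rangle\ge\lambda qt^q$. Each of the last two terms of $V_A$ has Hessian norm at most $\lambda q^2t^{q-2}$. Hence (17) holds.

We show that a single sample distinguishes singular matrices from typical nonsingular ones.

**Singular matrices.** Let $v$ be a unit vector in $\ker A$ and write $x=\xi v+x_\perp$. Given $x_\perp$ and $y$, the density of $\xi$ is proportional to $\exp\{-\xi^2/2-\lambda(\xi^2+\|x_\perp\|^2)^{q/2}\}$. This density is bounded by $C$ whenever $\|x_\perp\|\le1$. There is therefore a constant $r_0>0$ such that
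$$\pi(\|x\|\le r_0)\le1/20.\tag{19}$$

**Nonsingular matrices.** The marginal potential of $x$ is $\|x\|^2/2+\lambda\|x\|^q+\Phi(x^\top Ax)$, where
$$\Phi(u):=-\log\int e^{-\|y\|^2/2-\lambda(u+\|y\|^2)^{q/2}}dy .$$
Let $\mathbb E_u$ denote expectation under the normalized integrand, and put
$$F:=2\Phi'(u)=\lambda q\,\mathbb E_u(u+\|y\|^2)^{(q-2)/2}.$$
Integration by parts against $y/\|y\|^2$, followed by Jensen's inequality, gives
$$1+F=(D-2)\,\mathbb E_u\|y\|^{-2}\ge(D-2)\bigl(F/(\lambda q)\bigr)^{-2/(q-2)}.$$
Thus $F\ge c\kappa$ for every $u\ge0$. Integrating the marginal law by parts against $A^{-1}x$ now yields
$$\operatorname{tr}A^{-1}=\mathbb E_\pi\bigl[(1+\lambda q\|x\|^{q-2})\,x^\top A^{-1}x+2\Phi'(x^\top Ax)\|x\|^2\bigr]\ge c\kappa\,\mathbb E_\pi\|x\|^2.\tag{20}$$

**A testing problem.** Let $W$ be a standard $k\times k$ Wishart matrix with either $b=k-1$ or $b=k+2$ degrees of freedom, and set $A:=W/(9k)$. In both cases $A\preceq I$ with probability $1-o(1)$.

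In the first case, $A$ is singular and (19) applies. In the second, the inverse Wishart mean gives $\mathbb E\operatorname{tr}A^{-1}=9k^2$. For small $c_6$, (20) then bounds the probability of $\|x\|>r_0$ by $1/20$.

Given a correct sampler with $Q$ expected queries, stop it after $n:=\lfloor20Q\rfloor$ queries and test whether its output satisfies $\|x\|>r_0$. Under either hypothesis, this test errs with probability at most $1/10+1/20+1/20+o(1)\le1/4$. The two transcript laws must therefore have TV distance at least $1/2$.

**Indistinguishability.** Suppose $n\le k/4$. We may assume that the query vectors are orthonormal, and by rotation invariance that the first is $e_1$. Its answer is $(\xi,\sqrt\xi\,g)$, where $\xi\sim\chi^2_b$ and $g\sim\mathcal N(0,I_{k-1})$ are independent.

The Schur complement is an independent Wishart matrix of size $k-1$ with $b-1$ degrees of freedom. Given the first answer, later products with $W$ are equivalent to products with this complement. By induction, the transcript can be generated from independent $\chi^2_b,\dots,\chi^2_{b-n+1}$ variables by a randomized rule that does not depend on $b$.

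The KL divergence between two chi-squared laws is a Bregman divergence of $\log\Gamma$. Since $(\log\Gamma)''(s)\le2/s$ for $s\ge1$, each of these $n$ variables contributes at most $C/k$. Pinsker's inequality bounds the TV distance between the transcripts by $C\sqrt{n/k}$. Hence $n\ge ck$, and
$$Q\ge c\sqrt\kappa=c\,d^{\gamma/(4-2\gamma)}.$$
This proves part 2. ∎

## B Related Work

### B.1 Sampling beyond Global Smoothness

Tamed Langevin methods handle superquadratic potentials under growth and confinement conditions (Brosse et al., 2019). The closest work to ours is Sahin et al. (2026), who obtain (1) without such conditions. They also prove that $\mathbb E_\mu\|\nabla V\|^2\le2\,\mathrm{FI}(\mu\|\pi)+O(dL_\star)$ for $\gamma\le1$, which identifies the gradient scale used here. They give no lower bound. Our cascade shows that this scale is nearly attained by all approximately stationary laws of a suitable target, and that it determines the query complexity.

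### B.2 Proximal Sampling and Fisher Information

The proximal sampler is due to Lee et al. (2021) and was analyzed under functional inequalities by Chen et al. (2022). Its use for FI guarantees is due to Chewi and Wibisono (2026), and Chen et al. (2026) improve the resulting dimension dependence. These FI results assume global smoothness and subroutines accurate in Rényi divergence. Lemma A.3 is a localized counterpart of that approach. Obtaining FI by a final convolution follows Chewi et al. (2023), who start from chi-squared accuracy relative to the target. For query complexity under global smoothness and functional inequalities, see also Zhou and Suzuki (2026).

### B.3 Lower-Bound Constructions

Chewi et al. (2023) use a hidden well to prove an $(L/\varepsilon)^{1-o(1)}$ lower bound for $L$-smooth targets with $K_0=1$. Our search problems build on this idea. We link them in the spirit of the zero-chains of Carmon et al. (2020) and their probabilistic version in Arjevani et al. (2023).

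The Wishart recursion in Appendix A.5.4 comes from Braverman et al. (2020), and Chewi et al. (2024) applied it to ill-conditioned Gaussian sampling. Sun et al. (2019) study rank testing from matrix–vector products. In the earlier sampling lower bounds, the large curvature is part of the stated smoothness constant. In our constructions, $L_0$ and $L_1$ stay fixed and the dimension generates the curvature.
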